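# Analyzing Ranked Bandits by Sampling from the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ranked Bandits Algorithm of Radlinski, Kleinberg and Joachims learns a list of $k$ documents from clicks. Its expected payoff is at least $(1-1/e)OPT-kR(T)$, where $R(T)$ bounds the regret of the bandit algorithm used at each rank. Existing proofs bound the progress made at each rank and then solve or telescope a recurrence. We give a proof that needs neither step. It draws $k$ documents from the optimal list with replacement, keeps the last copy of each, and compares every kept document with the bandit at its rank. Two error terms arise, and they cancel by symmetry.

## 1. Introduction

People who issue the same query often want different things, so a search engine should show a list in which as many of them as possible find something to click. Radlinski et al. (2008) proposed learning such a list with one multi-armed bandit per rank. Their main theorem states that this Ranked Bandits Algorithm (RBA) earns a $1-1/e$ fraction of the clicks of the best fixed list, less the regret of the bandits, on any sequence of users. The usual proof treats RBA as an inexact greedy algorithm for maximum coverage and carries the errors through the greedy analysis.

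We prove the same theorem, under the same assumptions, by an argument that is simpler in three respects. First, it never measures the payoff of a partial ranking. It therefore does without the central inequality of the greedy analysis, that each rank closes a $1/k$ fraction of the remaining gap.

Second, the regret bounds of the bandits are simply added. There is no induction, no choice of multipliers and no series to sum.

Third, the constant has a direct meaning. It is the probability that a given one of $k$ documents appears in $k$ uniform draws, and the only numerical fact we use is $(1-1/k)^k<1/e$.

## 2. Related Work

The standard analysis descends from the bound of Nemhauser et al. (1978) for greedy submodular maximization. Radlinski et al. (2008) prove a progress inequality for each rank and combine these by induction. Streeter and Golovin (2007) independently treat general submodular payoffs, viewing the choices of each learner over time as one greedy step with additive error.

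The closest work is that of Ross et al. (2013). In their appendix, they bound the shortfall of a list in a single round by a sum of errors at the individual ranks, with weights $(1-1/k)^{k-i}$. They obtain this by expanding the greedy recurrence. Nikolaou and Terzi (2026) reach a similar inequality by multiplying the progress inequalities by the same weights and telescoping. Geometric weights also appear in the dual-fitting analysis of Chakrabarty and Cote (2023). As Section 6 explains, the *statement* of our Lemma 1 is equivalent to the inequality of Ross et al. for click payoffs. Our contribution is its proof.

Two ingredients of that proof are familiar. Comparing each position with one element of the optimum is how Fisher et al. (1978) obtain a factor of $1/2$ for greedy algorithms. That $k$ uniform draws from the optimum retain a $1-1/e$ fraction of its value is a standard rounding fact, also recorded by Ross et al. (2013). We are not aware of earlier work that joins the two by keeping only last copies, or that uses the resulting symmetry.

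## 3. Problem Formalization

We use the model of Radlinski et al. (2008). There is a set $\mathcal D$ of $n\ge k$ documents and an arbitrary fixed sequence of $T$ users. User $t$ is shown a list $(b_1(t),\dots,b_k(t))$ of distinct documents and reads it from the top. On reaching document $d$, the user clicks with probability $p_t(d)$, and a click ends the visit.

The payoff $c_t$ is 1 if user $t$ clicks and 0 otherwise. Let $m_t$ be the last rank the user examines: the rank of the click if there is one, and $k$ if not. Let $B^*$ be a fixed list of $k$ distinct documents with the largest expected total payoff, and call that payoff $OPT$.

A user is *deterministic* if $p_t$ is the indicator function of a set $A_t$ of relevant documents. For such a user, let $c_t^*=1$ if $A_t$ meets $B^*$ and $c_t^*=0$ otherwise. When all users are deterministic, $OPT=\sum_t c_t^*$.

## 4. Learning Algorithm

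RBA runs $k$ bandit algorithms $\mathsf{MAB}_1,\dots,\mathsf{MAB}_k$, each with arm set $\mathcal D$ and its own random bits.

> **Algorithm 1** Ranked Bandits Algorithm (Radlinski et al., 2008)
>
> For $t=1,\dots,T$:
>
> 1. For $i=1,\dots,k$, obtain a proposal $\hat b_i(t)$ from $\mathsf{MAB}_i$. Place it at rank $i$ unless it is already in the list, in which case place any unused document there.
> 2. Show the list to user $t$.
> 3. Give $\mathsf{MAB}_i$ reward 1 if its proposal was placed at rank $i$ and clicked there, and reward 0 otherwise.

As in the original theorem, we assume a regret bound $R(T)\ge0$ for the bandit algorithm. Suppose it picks arms $y_1,\dots,y_T$ and observes the rewards $f_t(y_t)$, where each $f_t:\mathcal D\to[0,1]$ may depend on its picks before time $t$. The assumption is that

$$\mathbf E\sum_{t=1}^T\big(f_t(d)-f_t(y_t)\big)\le R(T)\qquad\text{for every } d\in\mathcal D. \tag{1}$$

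For example, Exp3 satisfies (1) with $R(T)=O(\sqrt{Tn\log n})$ (Auer et al., 2002).

## 5. Theoretical Analysis

We first choose the documents against which regret is measured, and then account for a single user. Users are deterministic until the last paragraph of the proof of Theorem 1.

### 5.1. Challengers from the Offline Optimum

Following Radlinski et al. (2008), define

$$f_{it}(d)=\mathbf 1[\,i\le m_t\text{ and }d\in A_t\,].$$

The reward of $\mathsf{MAB}_i$ at time $t$ equals $f_{it}(\hat b_i(t))$. This is immediate if its proposal was placed at rank $i$. If the proposal was a repeat, both quantities are 0, because a user who reaches rank $i$ has already passed over that document.

Whether $i\le m_t$ depends only on the documents above rank $i$. So once all randomness outside $\mathsf{MAB}_i$ is fixed, $f_{it}$ is determined by the earlier picks of $\mathsf{MAB}_i$, and (1) applies. Averaging over that randomness gives

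$$\mathbf E\sum_{t=1}^T\big(f_{it}(d)-f_{it}(\hat b_i(t))\big)\le R(T)\qquad\text{for every } i\text{ and } d. \tag{2}$$

Now, independently of the run of RBA, **draw $s_1,\dots,s_k$ uniformly from $B^*$ with replacement, and cross out every draw that is repeated later.** The surviving ranks form the set

$$I=\big\{\,i: s_i\notin\{s_{i+1},\dots,s_k\}\,\big\}.$$

For $i\in I$, we call $s_i$ the *challenger* of $\mathsf{MAB}_i$. From user $t$, the challengers and the challenged bandits respectively earn

$$X_t=\sum_{i\in I}f_{it}(s_i),\qquad Y_t=\sum_{i\in I}f_{it}(\hat b_i(t)).$$

Each document of $B^*$ is drawn with probability $\alpha=1-(1-1/k)^k>1-1/e$.

### 5.2. Analysis of the Ranked Bandits Algorithm

An early click can hurt the challengers, because the relevant challenger may sit below it. It can also hurt the challenged bandits, because it may land on a crossed-out rank. The proof rests on these two events being equally likely.

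**Lemma 1.** *Fix a run of RBA and a user $t$. In expectation over the draws,*

$$\mathbf E[X_t-Y_t]\ge\alpha\,c_t^*-c_t.$$

*Proof.* Write $m=m_t$, and let $L=\{s_{m+1},\dots,s_k\}$ be the set of documents drawn at ranks the user did not examine. Fix a document $a\in B^*$, relevant to the user if possible.

If $a$ is relevant, is drawn, and is not in $L$, then its last copy is a challenger at an examined rank and earns 1. Hence

$$X_t\ \ge\ c_t^*\,\mathbf 1[a\text{ is drawn}]-\mathbf 1[a\in L], \tag{3}$$

since in every other case the right side is at most 0.

Only a clicked rank is rewarded, so $Y_t\le c_t$. If $s_m\in L$, then rank $m$ is crossed out, and the user clicked there because $m<k$. In that case $Y_t=0$ and $c_t=1$. Hence

$$Y_t\ \le\ c_t-\mathbf 1[s_m\in L]. \tag{4}$$

All documents of $B^*$ are equally likely to lie in $L$, and $s_m$ is independent of $L$. Thus $\Pr[a\in L]=\Pr[s_m\in L]$. Subtract (4) from (3) and take expectations. □

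**Theorem 1** (Radlinski et al., 2008). *For every sequence of users, the payoff of RBA satisfies*

$$\mathbf E\sum_{t=1}^T c_t\ \ge\ \Big(1-\frac1e\Big)OPT-kR(T).$$

*Proof.* Suppose the users are deterministic. Then

$$\alpha\,OPT-\mathbf E\sum_{t=1}^T c_t\ \le\ \mathbf E\sum_{t=1}^T(X_t-Y_t)\ \le\ kR(T). \tag{5}$$

For the first inequality, fix the run and add Lemma 1 over all users. For the second, fix the draws and add (2), with $d=s_i$, over the at most $k$ ranks $i\in I$. Since $\alpha>1-1/e$, the bound follows.

General users are handled as in the original paper. Toss all click coins in advance, putting each $d$ in $A_t$ independently with probability $p_t(d)$. No list contains a document twice, so the distribution of clicks is unchanged. Given the sets $A_t$, the users are deterministic, and the best list for them earns at least as much as $B^*$. Apply the deterministic case and average over the sets. □

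The expected size of $I$ is $\alpha k$, as $I$ has one rank for each distinct document drawn. The right side of (5) can therefore be replaced by $\alpha kR(T)$. This gives the slightly sharper bound $\alpha\,(OPT-kR(T))$, the same as solving the greedy recurrence exactly.

## 6. Evaluation

We compare the proof with the shortest earlier route known to us. Both need the setup leading to (2) and the passage to general users.

The earlier route then introduces the expected number $V_i$ of clicks in the top $i$ ranks, or its analogue for one round. It identifies each bandit's reward with a marginal gain, proves a covering inequality for the marginal gains of $B^*$, and averages over $B^*$. The result is

$$V_i-V_{i-1}\ \ge\ \frac{OPT-V_{i-1}}{k}-R(T).$$

A second stage eliminates $V_1,\dots,V_{k-1}$, by induction or by weighted telescoping. That route is already short, but our proof removes both of its stages. In their place are one random experiment, the indicator inequalities (3) and (4), and a symmetry.

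The experiment also explains the known weights. Whatever the value of $s_i$, rank $i$ survives with probability $(1-1/k)^{k-i}$. For a fixed run, therefore,

$$\mathbf E[X_t-Y_t]=\sum_{i=1}^k\Big(1-\frac1k\Big)^{k-i}\Big(\frac1k\sum_{d\in B^*}f_{it}(d)-f_{it}(\hat b_i(t))\Big).$$

This is the weighted error of Ross et al. (2013). The proof in Section 5 never has to find these weights or compute with them.

## 7. Conclusions and Extensions

We have derived the full guarantee of RBA by measuring regret against a random sample of the optimal list, keeping only the last copy of each document. The position of a user's click cancels out of the comparison. The only remaining loss is the chance, less than $1/e$, that the user's relevant document was never drawn.

The argument uses the fact that each user stops at a single rank. The analyses of Streeter and Golovin (2007) and Ross et al. (2013) also cover general monotone submodular payoffs, which lie outside the theorem proved here. We leave open whether an equally direct symmetry argument handles that setting.

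## References

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, *32*, 48–77.

Chakrabarty, D., & Cote, L. (2023). A primal-dual analysis of monotone submodular maximization. arXiv:2311.07808.

Fisher, M. L., Nemhauser, G. L., & Wolsey, L. A. (1978). An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, *8*, 73–87.

Nemhauser, G. L., Wolsey, L. A., & Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, *14*, 265–294.

Nikolaou, I., & Terzi, E. (2026). Efficient online submodular maximization with bandit feedback. arXiv:2611.11808.

Radlinski, F., Kleinberg, R., & Joachims, T. (2008). Learning diverse rankings with multi-armed bandits. *In ICML* (pp. 784–791).

Ross, S., Zhou, J., Yue, Y., Dey, D., & Bagnell, J. A. (2013). Learning policies for contextual submodular prediction. *In ICML*. arXiv:1305.2532.

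Streeter, M., & Golovin, D. (2007). *An online algorithm for maximizing submodular functions* (Technical Report CMU-CS-07-171). Carnegie Mellon University. Conference version *in NIPS 2008* (pp. 1577–1584).
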